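# A spectral additive Schwarz method on shifted partitions for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabien, Liu and Sarkis obtained the condition number bound $4+6/\eta$ for a nonoverlapping spectral additive Schwarz method that keeps all local interface eigenvectors with eigenvalue below $\eta$. At their threshold $\eta\simeq h/H$, this bound is of order $H/h$. We use $d+1$ shifted nonoverlapping partitions in place of one and prove, on Cartesian meshes in dimension $d=2,3$, the bound $\coth^d(c\eta H/h)$. A subdomain contributes at most twice as many eigenvectors as their method keeps on average over nested copies of that subdomain. Both estimates hold for every elementwise constant positive definite tensor and every polynomial degree, provided that the penalty exceeds an explicit constant. A version for unstructured meshes is included.

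If each subdomain consists of boundedly many boxes of ellipticity ratio at most $\Lambda$, with arbitrary jumps between them, then for fixed degree and penalty $O((\sqrt\Lambda\log(2/\delta))^{d-1})$ vectors per subdomain give condition number at most $1+\delta$, for every $h$. For small $\delta$ and $H$ and sufficiently fine meshes, this order is optimal in the worst case among all preconditioners that consist of a part of range $O(H)$ and a low-rank part.

## 1. Introduction

Discontinuous Galerkin (DG) discretizations of diffusion problems lead to large linear systems, and contrast and anisotropy in the coefficient make these systems badly conditioned. Two-level Schwarz methods [16] have been used for them since the work of Feng and Karakashian [8]. For general coefficients, robustness is obtained from spectral coarse spaces, which are built from local generalized eigenvalue problems [2, 9, 14]. Such a method has to be judged by two numbers together, the condition number and the number of eigenvectors.

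The nonoverlapping spectral additive Schwarz (NOSAS) methods of Yu, Dryja and Sarkis [20] pose the eigenvalue problems on subdomain interfaces. The number of small eigenvalues is then related to the number of highly conducting regions that touch an interface. Fabien, Liu and Sarkis [7] extended NOSAS to interior penalty DG schemes with tensor coefficients. For the symmetric scheme and the exact coarse form, their main estimate is

$$\kappa\le 2(2+3/\eta),\tag{1.1}$$

where $\eta$ is the eigenvalue threshold. They take $\eta$ of order $h/H$, so (1.1) grows linearly with $H/h$.

Wide overlap can remove this growth, but the results known to us have a price. The analysis of Dirichlet-to-Neumann coarse spaces by Dolean, Nataf, Scheichl and Spillane [5] is closest to our goal. It gains a factor proportional to the overlap, but assumes a weighted Poincaré inequality there. The methods of [2, 9, 14] need no such assumption. Their eigenvalue problems, however, can detect every inclusion in the overlap, and not only those that meet one interface.

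Convergence factors near zero are obtained from optimal local approximation spaces [1, 15]. For rough coefficients, the best decay rate that we know of with $n$ vectors is $\exp(-cn^{1/d})$, where $c$ depends on the contrast [12]. Xie, Chung and Fu [19] recently obtained condition numbers near one by increasing the oversampling, with the contrast entering the localization estimate.

In this paper we use $q+1$ families of nonoverlapping subdomains, each subdomain having a boundary strip that is $m$ layers wide. On Cartesian meshes, $q=d$ and $m=H/(2(d+1)h)$. Under an explicit lower bound on the penalty, we prove three results.

1. For every elementwise constant positive definite tensor and every $\eta\in(0,1)$, the method achieves
$$\kappa\le\coth^q(m\eta/8)\tag{1.2}$$
with at most $2\bar k$ eigenvectors on a subdomain. Here $\bar k$ is the number of eigenvalues below $\eta$ in the problem behind (1.1), averaged over the $m$ nested interfaces in the strip (Theorem 4.1). For $m\simeq H/h$ and bounded $q$, the bound is uniform at $\eta\simeq h/H$ and tends to one exponentially in $\eta H/h$.

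2. On Cartesian meshes, suppose that each subdomain consists of at most $J$ boxes of ellipticity ratio at most $\Lambda$. For fixed degree and penalty, $CJ(\sqrt\Lambda\log(2/\delta))^{d-1}$ eigenvectors per subdomain give $\kappa\le1+\delta$. The constant is independent of $h$, $H$ and the jumps between boxes (Theorem 5.1).

3. For a constant tensor of ellipticity ratio $\Lambda$, small $\delta$ and $H$, and sufficiently small $h$, every preconditioner with $\kappa\le1+\delta$ whose local part has range $O(H)$ needs a coarse space of this order (Theorem 5.3).

These results have some limitations. Subdomains from different families overlap, and on Cartesian meshes one application takes at most $2(d+1)$ rounds of local solves. The mean $\bar k$ can be larger or smaller than the count on the outermost interface. Finally, (1.2) improves on (1.1) for large $H/h$ and $\eta\gtrsim h/H$, but it can be weaker when $m\eta\ll1$.

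The main new steps are a product inequality between the eigenvalues of a wide strip and those of single interfaces, and a coarse space that needs no partition of unity. Our local eigenvalue problem is a relative of the transfer problems of [1]. The idea of following determinants through nested surfaces comes from the dimension bounds for harmonic functions of Colding and Minicozzi [4] and of Li and Wang [11]. The sequential form of the coarse space resembles Vecchia's approximation of Gaussian fields [17]. Contrast-independent low-rank estimates for piecewise constant coefficients appear in [3].

Section 2 introduces the scheme, the subdomains and the coarse space, and Section 3 gives the matrix form of the preconditioner. The estimate for general tensors is proved in Section 4. Section 5 contains the upper and lower bounds on the coarse dimension, and Section 6 concludes.

## 2. Preliminaries and notation

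Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a connected Lipschitz polytope with a conforming simplicial mesh. We consider $-\nabla\cdot(K\nabla u)=f$, with Dirichlet conditions on a nonempty union of boundary facets and Neumann conditions elsewhere. On each element $E$, the coefficient is a constant symmetric positive definite matrix $K_E$.

### 2.1. The DG scheme

Let $V_h$ be the space of discontinuous piecewise polynomials of degree $p\ge1$, with the Lagrange basis on each element. We identify a function with its vector of nodal values, called unknowns.

For a facet $e$ of $E$ with outward normal $\mathbf n$, put $\nu_E=\mathbf n^TK_E\mathbf n$. If $e$ is shared with $E'$, set

$$[v]=v|_E-v|_{E'},\qquad \omega_{E,e}=\frac{\nu_{E'}}{\nu_E+\nu_{E'}},\qquad \sigma_{E,e}=\sigma\,p(p+d-1)\,\frac{\omega_{E,e}\,\nu_E\,|e|}{\min(|E|,|E'|)} .$$

On a Dirichlet facet, set $[v]=v|_E$ and $\omega_{E,e}=1$, and replace the minimum by $|E|$. With sums over the non-Neumann facets of $E$, define

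$$(v,w)_{DG,E}=\int_EK\nabla v\cdot\nabla w+\sum_e\sigma_{E,e}\int_e[v][w],\qquad c_E(v,w)=\sum_e\int_e\omega_{E,e}(K_E\nabla v|_E\cdot\mathbf n)[w].$$

The weighted interior penalty form [6, 7] is the sum over all elements of

$$(v,w)_{DG,E}-c_E(v,w)+\epsilon\,c_E(w,v).\tag{2.1}$$

The values $\epsilon=-1,0,1$ give SIPG, IIPG and NIPG. We write $a_E$ for the symmetric part of (2.1), put $a=\sum_Ea_E$, and denote the matrix of $a$ by $\mathbf A$.

**Assumption 2.1 (Penalty).** With $\zeta=\sqrt{(d+1)/(d\sigma)}$, we have $c_\sigma:=1-(1-\epsilon)\zeta/2>0$.

This means $\sigma>1+1/d$ for SIPG, $\sigma>(1+1/d)/4$ for IIPG, and $\sigma>0$ for NIPG. We assume it throughout.

**Lemma 2.2.** *For all $v,w\in V_h$,*

$$|c_E(v,w)|+|c_E(w,v)|\le\zeta\|v\|_{DG,E}\|w\|_{DG,E},\qquad c_\sigma\|v\|_{DG,E}^2\le a_E(v,v)\le2\|v\|_{DG,E}^2 .$$

*Proof.* Polynomials $g$ of degree at most $p-1$ satisfy $\|g\|_{L^2(e)}^2\le\frac{p(p+d-1)}{d}\frac{|e|}{|E|}\|g\|_{L^2(E)}^2$ by [18]. Since $|K_E\nabla v\cdot\mathbf n|^2\le\nu_E|K_E^{1/2}\nabla v|^2$ and $\omega_{E,e}\le1$, we obtain

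$$\|\omega_{E,e}K_E\nabla v\cdot\mathbf n\|_{L^2(e)}^2\le\frac{\sigma_{E,e}}{d\sigma}\|K^{1/2}\nabla v\|_{L^2(E)}^2 .$$

Summation over at most $d+1$ facets gives

$$|c_E(v,w)|\le\zeta\|K^{1/2}\nabla v\|_{L^2(E)}\Big(\sum_e\sigma_{E,e}\|[w]\|_{L^2(e)}^2\Big)^{1/2}.$$

The first claim follows by the Cauchy–Schwarz inequality. The second follows from the first and the identity $a_E(v,v)=\|v\|_{DG,E}^2-(1-\epsilon)c_E(v,v)$. ∎

In particular, $\mathbf A$ is positive definite.

### 2.2. Domain and DG space decomposition

For a union $D$ of elements, put $a_D=\sum_{E\subset D}a_E$ and $|v|_D^2=a_D(v,v)$. We write $|v|=|v|_\Omega$. A *subdomain* is a nonempty union of elements that is connected through facets.

Let $N(E)$ consist of the unknowns of $E$ and those unknowns of each neighbor that lie on the common facet. Set

$$N(D)=\bigcup_{E\subset D}N(E),\qquad\Gamma(D)=N(D)\cap N(\Omega\setminus D),\qquad I(D)=N(D)\setminus\Gamma(D).$$

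As in [7], $\Gamma(D)$ contains the unknowns on both sides of the interface. We use two facts repeatedly. The second is a consequence of Lemma 2.2.

- **(F1)** The form $a_D$ depends only on the unknowns in $N(D)$. For $E\not\subset D$, the form $a_E$ does not depend on those in $I(D)$.
- **(F2)** If $D$ is a subdomain and $|v|_D=0$, then $v$ is constant on $N(D)$.

Let $D$ be a subdomain with $I(D)\ne\emptyset$, and split the matrix $\mathbf A^D$ of $a_D$ into interface and interior blocks. The eigenvalue problem behind (1.1) is

$$\big(\mathbf A^D_{\Gamma\Gamma}-\mathbf A^D_{\Gamma I}(\mathbf A^D_{II})^{-1}\mathbf A^D_{I\Gamma}\big)\xi=\lambda\,\mathbf A^D_{\Gamma\Gamma}\,\xi .\tag{2.2}$$

The matrix on the right is positive definite by (F2). The eigenvalues $\lambda_1(D)\le\lambda_2(D)\le\cdots$ lie in $[0,1]$, and we continue the list with ones. Let $k(D,\eta)$ be the number of eigenvalues below $\eta$. This is the number of eigenvectors that the method of [7] keeps on $D$.

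**Assumption 2.3 (Families of subdomains).** There are integers $q,m\ge1$ and families $\mathcal P_1,\dots,\mathcal P_{q+1}$ of subdomains with the following properties.

- (a) Two subdomains of the same family have no element in common.
- (b) Each $D$ in these families contains subdomains $D=D_0\supset D_1\supset\dots\supset D_m$ with $N(D_{t+1})\subset I(D_t)$. We call $D_m$ the *core* of $D$.
- (c) Every element lies in some core.

The inclusion in (b) holds whenever $D_{t+1}$ does not touch the interface of $D_t$. We define

$$\bar k_D(\eta)=\frac1m\sum_{t=0}^{m-1}k(D_t,\eta).$$

**Example 2.4 (Shifted cubes).** Divide $\Omega=(0,1)^d$ into cubes of side $h$, each carrying the standard triangulation into $d!$ simplices. Let $H=2(d+1)mh\le1$. For $r=1,\dots,d+1$, take the cubes $Q$ of the lattice $H\mathbb Z^d+2(r-1)mh(1,\dots,1)$. Let $D_t$ be the part of $\Omega$ inside the cube concentric with $Q$ of side $H-2th$. Discard $Q$ if its core contains no element.

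Properties (a) and (b) are clear. For (c), consider the center of a mesh cube. Each of its $d$ coordinates is within $mh$ of the lattice planes of only one family. Some family is therefore not excluded by any coordinate, and the mesh cube lies in a core of that family. Thus Assumption 2.3 holds with $q=d$.

On an unstructured mesh, one can take any partition into subdomains as the cores, add $m$ layers of touching elements to each, and obtain the families by coloring the enlarged subdomains.

### 2.3. Spectral coarse space

Let $F_r$ be the union of the sets $N(D_m)$ over all $D$ in the families $\mathcal P_1,\dots,\mathcal P_{r-1}$. For $D\in\mathcal P_r$, put

$$C_D=N(D_m)\setminus F_r .$$

By Assumption 2.3, the sets $C_D$ partition the unknowns. Define

$$W_D=\{v\in\mathbb R^{N(D)}:v=0\text{ on }F_r\cap N(D)\},\qquad V_D=\{v\in W_D:v=0\text{ on }\Gamma(D)\}.$$

Extension by zero makes $V_D$ a subspace of $V_h$, and (F1) gives $a(u,z)=a_D(u,z)$ for $u\in V_h$ and $z\in V_D$.

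Let $\xi$ be a vector on $\Gamma(D)\setminus F_r$. Let $\mathcal H\xi$ minimize $|\cdot|_D$ among its extensions in $W_D$. Let $\mathcal H^0\xi$ be the minimizer among those extensions that also vanish on $C_D$. Define symmetric matrices by

$$\xi^T\mathbf S_D\xi=|\mathcal H\xi|_D^2,\qquad\xi^T\mathbf B_D\xi=|\mathcal H^0\xi|_D^2 .$$

Then $0\le\mathbf S_D\le\mathbf B_D$. Since $\mathcal H^0\xi$ vanishes on $N(D_m)$, (F2) shows that $\mathbf B_D$ is positive definite. Our local eigenvalue problem is

$$\mathbf S_D\xi_j=\mu_j\mathbf B_D\xi_j,\qquad0\le\mu_1\le\mu_2\le\dots\le1,\tag{2.3}$$

where the list is again continued with ones. These problems are independent of one another, and each uses only the Neumann matrix of $D$. The problems (2.2) occur only in the analysis.

Fix $\gamma\in(0,1)$ and keep the $n_D$ eigenvectors with $\mu_j<1-\gamma^2$. Set

$$X_D=\operatorname{span}\{(\mathcal H\xi_j)|_{C_D}:j\le n_D\},\qquad Y_D=\{v\in W_D:v|_{C_D}\in X_D\}.$$

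The *local space* $Z_D$ is the $a$-orthogonal complement of $Y_D\cap V_D$ in $V_D$.

For $u\in V_h$, let $\mathcal E_Du$ minimize $|\cdot|_D$ among the vectors on $N(D)$ that agree with $u$ on $F_r\cap N(D)$. If this set is nonempty, the minimizer is unique by (F2). If it is empty, put $\mathcal E_Du=0$. In both cases, restricting $u$ to $N(D)$, we have

$$u-\mathcal E_Du\in W_D,\qquad a_D(\mathcal E_Du,w)=0\quad\text{for all }w\in W_D.\tag{2.4}$$

The *coarse space* is

$$V_0=\{u\in V_h:(u-\mathcal E_Du)|_{C_D}\in X_D\text{ for every }D\}.\tag{2.5}$$

A coarse function is thus built one family at a time. On each new core, it is the minimal energy extension of the values already assigned, plus a combination of local eigenvectors.

## 3. Matrix formulation of the spectral coarse space

Define $\mathbf N$ by $(\mathbf Nu)|_{C_D}=(\mathcal E_Du)|_{C_D}$. When the unknowns are ordered by families, $\mathbf N$ is strictly block lower triangular and $\mathbf N^{q+1}=0$. Let $\mathbf X$ be block diagonal, with a basis of $X_D$ in the block for $D$. The columns of

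$$\mathbf R_0^T=(\mathbf I+\mathbf N+\dots+\mathbf N^q)\mathbf X$$

form a basis of $V_0$. Hence

$$\dim V_0\le\sum_Dn_D.\tag{3.1}$$

The matrix $\mathbf N$ couples only unknowns of a common subdomain. In Example 2.4, each coarse basis function therefore has support of diameter $O(H)$, and the coarse matrix $\mathbf A_0=\mathbf R_0\mathbf A\mathbf R_0^T$ is block sparse.

### 3.1. Preconditioner application

Let the columns of $\mathbf R_D^T$ and $\widetilde{\mathbf R}_D^T$ be bases of $V_D$ and $Y_D\cap V_D$. The preconditioner is

$$\mathbf M^{-1}=\mathbf R_0^T\mathbf A_0^{-1}\mathbf R_0+\sum_D\Big(\mathbf R_D^T(\mathbf R_D\mathbf A\mathbf R_D^T)^{-1}\mathbf R_D-\widetilde{\mathbf R}_D^T(\widetilde{\mathbf R}_D\mathbf A\widetilde{\mathbf R}_D^T)^{-1}\widetilde{\mathbf R}_D\Big).\tag{3.2}$$

It requires one coarse solve and two Dirichlet solves per subdomain, all of which can run in parallel. The operator $P=\mathbf M^{-1}\mathbf A$ is the sum of the $a$-orthogonal projections onto $V_0$ and the spaces $Z_D$.

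### 3.2. Extension to NIPG and IIPG

Following [7], we precondition the nonsymmetric schemes by (3.2), which is built from the symmetric part. Let $\varrho$ be the spectral radius of $\mathbf A^{-1}$ times the skew part of the system matrix. By [13, Theorem 1], right-preconditioned GMRES in the $\mathbf M^{-1}$ inner product satisfies

$$\|r_i\|_{\mathbf M^{-1}}\le\Big(1-\frac1{\kappa(P)(1+\varrho^2)}\Big)^{i/2}\|r_0\|_{\mathbf M^{-1}} .$$

The skew part of (2.1) is $\frac{1+\epsilon}2(c_E(w,v)-c_E(v,w))$, so Lemma 2.2 gives $\varrho\le\zeta/c_\sigma$. Each upper bound on $\kappa(P)$ below therefore also gives a GMRES bound for NIPG and IIPG.

## 4. Theoretical results

**Theorem 4.1 (Condition number and coarse dimension).** *Let Assumptions 2.1 and 2.3 hold. For every $\gamma\in(0,1)$,*

$$\kappa(P)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^q .\tag{4.1}$$

*If $\eta,\theta\in(0,1)$ and $\gamma=(1-\eta)^{\theta m/2}$, then*

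$$\kappa(P)\le\coth^q\Big(\frac{\theta m\eta}4\Big)\qquad\text{and}\qquad n_D\le\frac{\bar k_D(\eta)}{1-\theta}\quad\text{for every }D.\tag{4.2}$$

We first prove three local lemmas and then a stable decomposition. Fix $D\in\mathcal P_r$.

**Lemma 4.2.** *For $y\in Y_D$ and $z\in Z_D$, we have $|a_D(y,z)|\le\gamma|y|_D|z|$.*

*Proof.* Let $w$ be the $a_D$-orthogonal projection of $y$ onto $Z_D$. We must show that $|w|\le\gamma|y|_D$.

Split the interface values of $y$ as $\xi=\xi'+\xi''$, with $\xi'$ in the span of the kept eigenvectors and $\xi''$ in the span of the others. The vector $\tilde y=\mathcal H\xi'+\mathcal H^0\xi''$ belongs to $Y_D$. Hence $y-\tilde y$ lies in $Y_D\cap V_D$ and is orthogonal to $Z_D$.

The range of $\mathcal H$ is $a_D$-orthogonal to $V_D$. So $w$ is also the projection of $\tilde y-\mathcal H\xi=\mathcal H^0\xi''-\mathcal H\xi''$, and

$$|w|^2\le\xi''^T(\mathbf B_D-\mathbf S_D)\xi''\le\frac{\gamma^2}{1-\gamma^2}\,\xi''^T\mathbf S_D\xi''\le\frac{\gamma^2}{1-\gamma^2}|\mathcal H\xi|_D^2 .$$

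Finally, $w$ is the projection of $y-\mathcal H\xi\in V_D$. Therefore

$$|y|_D^2=|\mathcal H\xi|_D^2+|y-\mathcal H\xi|_D^2\ge\frac{1-\gamma^2}{\gamma^2}|w|^2+|w|^2=\gamma^{-2}|w|^2 .\qquad∎$$

To count eigenvalues, we interpret them as angles between subspaces. Write $\Gamma_t=\Gamma(D_t)$, $I_t=I(D_t)$ and $C=C_D$. For a set $X$ of unknowns, let $v_X$ be the vector equal to $v$ on $X$ and zero elsewhere. For $\tau>0$, equip $W_D$ with the inner product

$$\langle v,w\rangle=a_D(v,w)+\tau\,v_{\Gamma_0}^Tw_{\Gamma_0}$$

and its norm $\|\cdot\|$. Let $Q_X$ be the orthogonal projection in $W_D$ with kernel $\{v:v_X=0\}$. Thus $Q_Xv$ is the vector of least norm in $W_D$ that agrees with $v$ on $X$.

Singular values $s_1\ge s_2\ge\cdots$ are continued with zeros. We use Horn's inequality [10, Theorem 3.3.4]: for linear maps between finite-dimensional inner product spaces and every $n\ge1$,

$$\prod_{j\le n}s_j(L_1L_2)\le\prod_{j\le n}s_j(L_1)\,s_j(L_2).\tag{4.3}$$

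**Lemma 4.3.** *For all $j\ge1$ and $0\le t<m$,*

$$\lim_{\tau\to0}s_j(Q_CQ_{\Gamma_0})^2=1-\mu_j,\qquad s_j(Q_{I_t}Q_{\Gamma_t})^2\le1-\lambda_j(D_t).$$

*Proof.* Let $X$ and $Y$ be disjoint sets of unknowns. For values $\xi$ on $X\setminus F_r$, let $b_X(\xi)$ be the least value of $\|v\|^2$ over their extensions $v\in W_D$. Let $b_{X,Y}(\xi)$ be the least value over the extensions that vanish on $Y$.

Identify $\xi$ with its extension $u\in\operatorname{ran}Q_X$, so that $b_X(\xi)=\|u\|^2$. The restriction $L$ of $Q_X$ to $\ker Q_Y$ maps onto $\operatorname{ran}Q_X$. The least-norm solution of $Lv=u$ gives

$$b_{X,Y}(\xi)=\langle(LL^*)^{-1}u,u\rangle,\qquad LL^*=I-Q_XQ_YQ_X\quad\text{on }\operatorname{ran}Q_X .$$

Up to zeros, the numbers $s_j(Q_YQ_X)^2$ are therefore the eigenvalues of the pencil $(b_{X,Y}-b_X,\ b_{X,Y})$.

For $X=\Gamma_0$ and $Y=C$, this pencil is $(\mathbf B_D-\mathbf S_D,\ \mathbf B_D+\tau\mathbf I)$. Since $\mathbf B_D$ is positive definite, the first claim follows.

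Now take $X=\Gamma_t$ and $Y=I_t$. By (F1), minimization inside $D_t$ decouples from minimization outside. Hence

$$b_X(\xi)=\xi^T(\widetilde{\mathbf S}+\mathbf E)\xi,\qquad b_{X,Y}(\xi)=\xi^T(\mathbf A^{D_t}_{\Gamma\Gamma}+\mathbf E)\xi ,$$

where $\xi$ is extended by zero on $\Gamma_t\cap F_r$. Here $\mathbf E\ge0$ is the contribution of the exterior, including the term with $\tau$. The matrix $\widetilde{\mathbf S}$ represents the least energy in $D_t$ among extensions that vanish on $F_r$.

Let $\mathbf S$ be the Schur complement in (2.2) for $D_t$. It minimizes over all extensions, so $\xi^T\mathbf S\xi\le\xi^T\widetilde{\mathbf S}\xi\le\xi^T\mathbf A^{D_t}_{\Gamma\Gamma}\xi$. Thus

$$\frac{b_{X,Y}(\xi)-b_X(\xi)}{b_{X,Y}(\xi)}\le1-\frac{\xi^T\mathbf S\xi}{\xi^T\mathbf A^{D_t}_{\Gamma\Gamma}\xi}.$$

The admissible $\xi$ form a subspace of $\mathbb R^{\Gamma_t}$, and the max–min principle gives the second claim. ∎

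**Lemma 4.4 (Product inequality).** *For every $n\ge1$,*

$$\prod_{j=1}^n(1-\mu_j)\le\prod_{t=0}^{m-1}\prod_{j=1}^n\big(1-\lambda_j(D_t)\big).$$

*Proof.* Put $L_t=Q_{I_t}Q_{\Gamma_t}$. Let $v\in W_D$ and $u=Q_{\Gamma_0}v$, so that $a_D(u,z)=0$ for all $z\in V_D$. We claim that $L_t\cdots L_0v$ agrees with $u$ on $I_t$.

This is clear for $t=0$. Suppose that $w$ agrees with $u$ on $I_{t-1}$. Since $\Gamma_t\subset I_{t-1}$, we have $Q_{\Gamma_t}w=Q_{\Gamma_t}u$. The vectors $Q_{\Gamma_t}u$ and $u$ agree on $\Gamma_t$, and both are $a_{D_t}$-orthogonal to all vectors of $W_D$ supported in $I_t$. This Dirichlet problem has a unique solution, so they agree on $I_t$. Applying $Q_{I_t}$ preserves these values, which proves the claim.

Since $C\subset I_{m-1}$, it follows that

$$Q_CQ_{\Gamma_0}=Q_CL_{m-1}\cdots L_0 .$$

Apply (4.3), use $\|Q_C\|\le1$ and Lemma 4.3, and let $\tau\to0$. ∎

The low eigenvectors of the $m$ interfaces may be unrelated, so keeping all of them could require $m\bar k_D(\eta)$ vectors. Lemma 4.4 avoids this factor $m$.

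**Theorem 4.5 (Stable decomposition).** *Every $u\in V_h$ has a unique representation $u=u_0+\sum_Dz_D$ with $u_0\in V_0$ and $z_D\in Z_D$. It satisfies*

$$(1-\gamma)^q\Big(|u_0|^2+\sum_D|z_D|^2\Big)\le|u|^2\le(1+\gamma)^q\Big(|u_0|^2+\sum_D|z_D|^2\Big).$$

*Proof.* Let $U_r$ be the space of functions that satisfy the conditions in (2.5) for the first $r$ families. Then $U_0=V_h$ and $U_{q+1}=V_0$. Put $Z^r=\bigoplus_{D\in\mathcal P_r}Z_D$. This sum is $a$-orthogonal by (F1) and Assumption 2.3(a).

We first show that $U_{r-1}=Z^r\oplus U_r$. The conditions that define $U_{r-1}$ involve only values on $F_r$. Functions in $Z^r$ vanish there, so $Z^r\subset U_{r-1}$. Consider the map

$$U_{r-1}\to\bigoplus_{D\in\mathcal P_r}\mathbb R^{C_D}/X_D,\qquad u\mapsto\big((u-\mathcal E_Du)|_{C_D}+X_D\big)_D .$$

Its kernel is $U_r$. On $Z^r$ we have $\mathcal E_Dz=0$, so there the map acts by restricting each $z_D$ to $C_D$. Restriction maps $V_D$ onto $\mathbb R^{C_D}/X_D$ with kernel $Y_D\cap V_D$, and is therefore bijective on $Z_D$. This proves the direct sum.

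Next let $u\in U_r$ and $z=\sum z_D\in Z^r$. For $D\in\mathcal P_r$, the vector $y_D=u-\mathcal E_Du$ lies in $Y_D$, and (2.4) gives $|y_D|_D\le|u|_D$. By (2.4) and Lemma 4.2,

$$|a(u,z)|=\Big|\sum_{D\in\mathcal P_r}a_D(y_D,z_D)\Big|\le\gamma\sum_{D\in\mathcal P_r}|u|_D|z_D|\le\gamma|u||z| .$$

Consequently,

$$(1-\gamma)(|u|^2+|z|^2)\le|u+z|^2\le(1+\gamma)(|u|^2+|z|^2).\tag{4.4}$$

For $r=q+1$, the sum is orthogonal. Indeed, an unknown in $\Gamma(D)$ belongs to no set $N(D'_m)$ with $D'$ in the same family, so it lies in $F_{q+1}$ by Assumption 2.3(c). Then $W_D=V_D$, and $Y_D$ is orthogonal to $Z_D$ by definition.

Applying (4.4) for $r=1,\dots,q$ and orthogonality for $r=q+1$ completes the proof. ∎

*Proof of Theorem 4.1.* For a sum $P$ of orthogonal projections, $a(P^{-1}u,u)$ is the least sum of squared norms over all decompositions of $u$ into their ranges [16, Lemma 2.5]. By Theorem 4.5, the spectrum of $P$ lies in $[(1-\gamma)^q,(1+\gamma)^q]$. This gives (4.1).

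If $\gamma=(1-\eta)^{\theta m/2}$, then $\gamma\le e^{-\theta m\eta/2}$, and the first bound in (4.2) follows.

For the second bound, suppose that $n=n_D\ge1$. At least $n-k(D_t,\eta)$ of the first $n$ eigenvalues for $D_t$ are at least $\eta$. The selection rule and Lemma 4.4 give

$$(1-\eta)^{\theta mn}=\gamma^{2n}<\prod_{j=1}^n(1-\mu_j)\le\prod_{t=0}^{m-1}(1-\eta)^{n-k(D_t,\eta)}=(1-\eta)^{m(n-\bar k_D(\eta))}.$$

Hence $\theta n>n-\bar k_D(\eta)$, as required. ∎

Taking $\theta=1/2$ gives (1.2) and the following explicit form.

**Corollary 4.6.** *In Example 2.4, let $\eta\in(0,1)$ and $\gamma=(1-\eta)^{m/4}$. For every elementwise constant positive definite $K$ and every degree $p$,*

$$\kappa(P)\le\coth^d\Big(\frac{\eta H}{16(d+1)h}\Big),\qquad n_D\le2\bar k_D(\eta).$$

*In particular, suppose that (2.2) has at most $k$ eigenvalues below $\eta$ on every mesh-aligned cube of side between $dH/(d+1)$ and $H$, intersected with $\Omega$. Then $n_D\le2k$ for every $D$.*

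**Remark 4.7.** The paper [7] also uses a block diagonal right-hand side $\widehat{\mathbf A}_{\Gamma\Gamma}$ in (2.2). If $\mathbf A_{\Gamma\Gamma}\le\omega\widehat{\mathbf A}_{\Gamma\Gamma}$ on each $D_t$, then $k(D_t,\eta/\omega)$ is at most the count for that choice at threshold $\eta$, by the min–max principle. Theorem 4.1 therefore applies to those counts with $\eta/\omega$ in place of $\eta$. We claim no comparison with the third choice in [7], the block diagonal of the Schur complement.

## 5. Size of the coarse space for jump coefficients

In this section we use the mesh and the subdomains of Example 2.4. Constants depend only on $d$, $p$, $\sigma$ and $\epsilon$. A *box* is a rectangular union of mesh cubes.

### 5.1. An upper bound independent of the mesh

**Theorem 5.1.** *Suppose that each subdomain is a union of at most $J$ boxes with disjoint interiors. Suppose that $\rho I\le K\le\Lambda\rho I$ on each box, where $\rho>0$ may depend arbitrarily on the box. Then*

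$$n_D\le CJ\big(\sqrt\Lambda\,\ln(2/\gamma)\big)^{d-1}.$$

*In particular, for $0<\delta\le1$, the choice $\gamma=\delta/(6d)$ gives*

$$\kappa(P)\le1+\delta,\qquad\dim V_0\le CJH^{-d}\big(\sqrt\Lambda\,\ln(2/\delta)\big)^{d-1}.$$

The boxes may be channels one mesh cube wide, and the jumps need not follow subdomain boundaries. To obtain the factor $\sqrt\Lambda$, we use a variant of Lemma 4.4 for the rings $R_t=D_t\setminus D_{t+1}$.

**Lemma 5.2.** *Let $k\ge1$, $\beta\in(0,1)$ and $\ell=\lfloor m/2\rfloor$. Suppose that for each $0\le t<m$ the inequality*

$$\beta\max\big(|v_{\Gamma_t}|_{R_t},\,|v_{\Gamma_{t+1}}|_{R_t}\big)\le|v|_{R_t}\tag{5.1}$$

*holds on a subspace of $\mathbb R^{N(D)}$ of codimension at most $k$. Then $(1-\mu_{4k+1})^{1/2}\le2(1-\beta)^{\ell/4}$.*

*Proof.* We start with an observation. Let $g_0\ge\dots\ge g_\ell\ge0$ be quadratic forms on a finite-dimensional space. Suppose that each inequality $g_{t+1}\le(1-\beta)g_t$ holds on a subspace of codimension at most $k$. The identity induces contractions between the successive quotient spaces by $\ker g_t$, normed by $g_t^{1/2}$, and each of them has $s_{k+1}^2\le1-\beta$. By (4.3) with $n=2k$, their product has $s_{2k}^2\le(1-\beta)^{\ell/2}$. Thus

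$$g_\ell\le(1-\beta)^{\ell/2}g_0\quad\text{on a subspace of codimension at most }2k.\tag{5.2}$$

Now use the inner product of Section 4, and let $u\in\operatorname{ran}Q_{\Gamma_0}$. Then $a_{D_t}(u,u_{I_t})=0$. Since $\Gamma_t$ does not meet $N(D_{t+1})$,

$$|u|_{D_t}^2=a_{D_t}(u,u_{\Gamma_t})=a_{R_t}(u,u_{\Gamma_t}).$$

If $u$ satisfies (5.1), the last term is at most $\beta^{-1}|u|_{R_t}^2$. This gives $|u|_{D_{t+1}}^2\le(1-\beta)|u|_{D_t}^2$. By (5.2),

$$|u|_{D_\ell}\le(1-\beta)^{\ell/4}\|u\|\tag{5.3}$$

on a subspace of $\operatorname{ran}Q_{\Gamma_0}$ of codimension at most $2k$.

Next consider the exterior forms $f_t=\langle\cdot,\cdot\rangle-a_{D_t}$. They are positive semidefinite and satisfy $f_{t+1}=f_t+a_{R_t}$. The form $f_t$ does not depend on the unknowns in $I_t$.

Let $v\in\operatorname{ran}Q_C$, and let $w$ be the part of $v$ outside $N(D_{t+1})$. Since $w$ vanishes on $C$, we have $f_{t+1}(v,w)=\langle v,w\rangle=0$. Using $\Gamma_{t+1}\subset I_t$, we get

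$$f_{t+1}(v,v)=f_{t+1}(v,v_{\Gamma_{t+1}})=a_{R_t}(v,v_{\Gamma_{t+1}}).$$

If $v$ satisfies (5.1), it follows as before that $f_t(v,v)\le(1-\beta)f_{t+1}(v,v)$. Applying (5.2) to $f_{2\ell}\ge\dots\ge f_\ell$ gives

$$f_\ell(v,v)^{1/2}\le(1-\beta)^{\ell/4}\|v\|\tag{5.4}$$

on a subspace of $\operatorname{ran}Q_C$ of codimension at most $2k$.

For $u$ and $v$ in the subspaces of (5.3) and (5.4),

$$|\langle u,v\rangle|\le|a_{D_\ell}(u,v)|+|f_\ell(u,v)|\le2(1-\beta)^{\ell/4}\|u\|\|v\| .$$

So $Q_CQ_{\Gamma_0}$ differs from an operator of norm at most $2(1-\beta)^{\ell/4}$ by one of rank at most $4k$. Let $\tau\to0$ and use Lemma 4.3. ∎

*Proof of Theorem 5.1.* Each ring is a union of at most $2d$ boxes that are one mesh cube thick. Intersect these with the $J$ boxes of the hypothesis. For an integer $s\ge1$, cut the results into boxes $G$ with sides at most $sh$. Their number is at most

$$k=2dJ\lceil H/(sh)\rceil^{d-1}.$$

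We verify (5.1) for all $v$ with zero mean on every such $G$. First,

$$\|v\|_{L^2(G)}^2\le C(sh)^2\Big(\sum_{E\subset G}\|\nabla v\|_{L^2(E)}^2+h^{-1}\sum_{e\text{ inside }G}\|[v]\|_{L^2(e)}^2\Big)\le C(sh)^2\rho^{-1}|v|_G^2 .\tag{5.5}$$

To see the first inequality, let $\bar v_i$ be the mean of $v$ on the $i$th mesh cube. By scaling and equivalence of norms, the squared $L^2$ norm of $v-\bar v_i$ on that cube is at most $Ch^2$ times the bracketed expression for that cube. For adjacent cubes, $h^d|\bar v_i-\bar v_{i'}|^2$ is bounded in the same way on their union. Finally, the Laplacian of a grid graph with at most $s$ vertices in each direction has spectral gap at least $4\sin^2(\pi/(2s))\ge4/s^2$. The second inequality in (5.5) follows from Lemma 2.2, since $\sigma_{E,e}\ge c\rho/h$ inside $G$.

Now let $w$ be obtained from $v$ by setting any set of unknowns to zero, and let $E\subset G$. Equivalence of nodal and $L^2$ norms gives $\|w\|_{L^2(E)}\le C\|v\|_{L^2(E)}$. For a neighbor $E'$ across $e$, it gives

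$$\|w|_{E'}\|_{L^2(e)}\le C\|v|_{E'}\|_{L^2(e)}\le C\big(\|v|_E\|_{L^2(e)}+\|[v]\|_{L^2(e)}\big).$$

We have $\sigma_{E,e}\le C\Lambda\rho/h$, whatever the coefficient on $E'$. Inverse inequalities and Lemma 2.2 therefore yield

$$|w|_E^2\le C\big(\Lambda\rho h^{-2}\|v\|_{L^2(E)}^2+|v|_E^2\big).$$

Summing and using (5.5), we obtain $|w|_{R_t}^2\le C\Lambda s^2|v|_{R_t}^2$. Thus (5.1) holds with $\beta=c_1/(s\sqrt\Lambda)$ for a constant $c_1\in(0,1)$.

Put $x=\sqrt\Lambda\ln(2/\gamma)$, so that $x\ge\ln2$. If $c_1m<12x$, then $n_D\le\#\Gamma(D)\le Cm^{d-1}\le Cx^{d-1}$. Otherwise $m\ge2$ and $\ell\ge m/3$, and we choose $s=\lfloor c_1m/(12x)\rfloor$. Then

$$2(1-\beta)^{\ell/4}\le2\exp\Big(-\frac{c_1m}{12s\sqrt\Lambda}\Big)\le\gamma,\qquad\frac H{sh}\le Cx .$$

Lemma 5.2 gives $n_D\le4k\le CJx^{d-1}$.

For $\gamma=\delta/(6d)$, estimate (4.1) gives $\kappa(P)\le e^{3d\gamma}\le1+\delta$. There are at most $CH^{-d}$ subdomains, so (3.1) gives the bound on $\dim V_0$. ∎

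### 5.2. A matching lower bound

We say that a matrix has *range* at most $r$ if its entries vanish for all pairs of nodes more than $r$ apart.

**Theorem 5.3.** *There are $c,\delta_0>0$, depending only on $d$, with the following property. Consider SIPG with fixed $p$ and $\sigma$, Dirichlet conditions on all of $\partial\Omega$, and $K=\operatorname{diag}(\Lambda,1,\dots,1)$ with $\Lambda\ge1$. Fix $0<R\le1/8$ and $0<\delta\le\delta_0$. For all sufficiently small $h$, every symmetric positive definite preconditioner $\mathbf M^{-1}=\mathbf G+\mathbf Z$ with $\mathbf G$ of range at most $R/2$ and $\kappa(\mathbf M^{-1}\mathbf A)\le1+\delta$ satisfies*

$$\operatorname{rank}\mathbf Z\ge cR^{-d}\big(\sqrt\Lambda\,\ln(1/\delta)\big)^{d-1}.$$

*Proof.* Let $\mathcal L=-\nabla\cdot K\nabla$. Fix a smooth function $\chi$ supported in $[0,5]$ and equal to one on $[1,4]$. For $j=(j_2,\dots,j_d)$ with positive integer entries, let $\psi_j$ be the $L^2$-normalized product of the functions $\sin(\pi j_ix_i)$, and put $\alpha=\pi|j|/\sqrt\Lambda$. We use those $j$ for which

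$$1\le\alpha R\le\tfrac17\ln(1/\delta).\tag{5.6}$$

Define

$$u=\chi(x_1/R-2)e^{-\alpha x_1}\psi_j,\qquad v=\chi(x_1/R)e^{\alpha x_1}\psi_j .$$

In the variable $x_1$, the function $\mathcal Lu$ is supported in $[2R,3R]\cup[6R,7R]$, and $\mathcal Lv$ is supported in $[0,R]\cup[4R,5R]$. Integration by parts over $[2R,3R]$ gives $\int_\Omega v\,\mathcal Lu=2\alpha\Lambda$.

Since $\alpha R\ge1$, the energies of $u$ and $v$ are at most $C\Lambda R\alpha^2$ and $C\Lambda R\alpha^2e^{10\alpha R}$, with $C$ depending only on $\chi$. After normalization to unit energy, their energy inner product is therefore at least

$$c(\alpha R)^{-1}e^{-5\alpha R}\ge ce^{-6\alpha R}\ge c\,\delta^{6/7}\ge2\delta ,$$

provided that $\delta_0$ is small enough.

Translate these pairs in $x_1$ by $8Ri$ for $0\le i<\lfloor1/(8R)\rfloor$. Counting the lattice points in (5.6), we obtain for small $\delta_0$ a total of

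$$n\ge cR^{-d}\big(\sqrt\Lambda\ln(1/\delta)\big)^{d-1}$$

pairs $(u_\iota,v_\iota)$. Functions from different pairs are orthogonal in energy, because they have disjoint supports or different $\psi_j$. The supports of all the $\mathcal Lu_\iota$ are at distance at least $R$ from those of all the $\mathcal Lv_\iota$.

Let $f_\iota$ and $g_\iota$ be the DG load vectors of $\mathcal Lu_\iota$ and $\mathcal Lv_\iota$. The functions $u_\iota,v_\iota$ are smooth and vanish on $\partial\Omega$, so their SIPG approximations converge to them in $L^2$ as $h\to0$ [6]. Hence the Gram matrix of these finitely many load vectors in the $\mathbf A^{-1}$ inner product converges to the energy Gram matrix of the functions.

For small $h$ and every nonzero $y\in\mathbb R^n$, the vectors $f=\sum y_\iota f_\iota$ and $g=\sum y_\iota g_\iota$ therefore satisfy

$$g^T\mathbf A^{-1}f>\delta\|f\|_{\mathbf A^{-1}}\|g\|_{\mathbf A^{-1}},\qquad g^T\mathbf Gf=0.\tag{5.7}$$

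Suppose that $\operatorname{rank}\mathbf Z<n$. Choose $y\ne0$ with $\mathbf Zf=0$, so that $g^T\mathbf M^{-1}f=0$. Scale $\mathbf M$ so that $0\le\mathbf M^{-1}-\mathbf A^{-1}\le\delta\mathbf A^{-1}$. Then

$$|g^T\mathbf A^{-1}f|=|g^T(\mathbf M^{-1}-\mathbf A^{-1})f|\le\delta\|f\|_{\mathbf A^{-1}}\|g\|_{\mathbf A^{-1}},$$

which contradicts (5.7). ∎

The local part of (3.2) has range at most $\sqrt d\,H$. Taking $R$ to be a suitable fixed multiple of $H$ shows that, for bounded $J$ and small $H$ and $\delta$, the dependence on $H$, $\Lambda$ and $\delta$ in Theorem 5.1 cannot be improved uniformly in $h$. This remains true for arbitrary local solvers of range $O(H)$ and for coarse functions with global support.

## 6. Conclusions

We have shown that the NOSAS interface eigenvalues, averaged over nested interfaces, control a preconditioner whose condition number is bounded at the threshold $\eta\simeq h/H$ and approaches one exponentially in $\eta H/h$. This holds for every elementwise constant positive definite tensor. It requires the penalty condition and a bounded number of families of subdomains with strips of width comparable to $H$. On Cartesian meshes with boundedly many material boxes per subdomain and fixed degree and penalty, the coarse dimension is independent of $h$ and of the jumps. For small $H$ and $\delta$ and fine meshes, it has the optimal worst-case order in two and three dimensions.

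The results are theoretical, and we report no numerical experiments. Two questions remain open: whether a local construction can replace the power $q$ in (4.2) by one when $m\eta$ is small, and whether the constant in Theorem 5.1 can be made independent of the polynomial degree.
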